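# How Many Negative Samples Make InfoNCE an Exact Upper Bound on the Supervised Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nozawa and Sato (2021) showed that the InfoNCE loss contains half of the downstream supervised loss once the negative samples cover all $C$ classes, which takes about $C\ln C$ samples. Later bounds recover the whole supervised loss, but carry an error term for every finite number $K$ of negative samples. We remove this error term. For balanced classes and temperature $t$, the InfoNCE loss contains the whole loss of the mean classifier with a bias as soon as $K$ exceeds a constant multiple of $\min\{C,e^{2/t}\}$. The bound holds for every feature extractor and extends to arbitrary class distributions. The threshold is optimal up to an absolute constant, even for the best linear classifier. The bias is necessary: without it, no finite $K$ suffices when $t<1/2$.

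## 1 Introduction

Instance discriminative methods such as SimCLR (Chen et al., 2020) learn a feature extractor from unlabeled data by minimizing the InfoNCE loss (van den Oord et al., 2018). The features are then judged by the loss of a linear classifier trained on them. A basic question is how many negative samples are needed for the first loss to control the second.

The bound of Arora et al. (2019) deteriorates as $K$ grows. Nozawa and Sato (2021) repaired this with the coupon collector's problem, at the price of a factor $1/2$ and of about $C\ln C$ negative samples. Subsequent analyses treat the negative samples as a Monte Carlo sample (Wang et al., 2022; Zhang et al., 2025; Whiteley, 2026). They remove the factor $1/2$, but leave a remainder that vanishes only as $K\to\infty$. Where its dependence on the temperature is explicit, it is exponential in $1/t$.

**Contributions.** In Section 4.1 we prove a lower bound on the InfoNCE loss with coefficient one and no remainder. For balanced classes it holds with $O(C)$ negative samples at any temperature, and with $3e^{2/t}$ negative samples for any number of classes. Section 4.2 shows that the order $\min\{C,e^{2/t}\}$ cannot be reduced. Section 4.3 shows that the classifier needs a bias, and bounds the remainder without one for every $K$.

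## 2 InfoNCE-based Self-supervised Learning

We use the data generation process of Nozawa and Sato (2021), with the latent classes as supervised classes. Let $\rho$ be a distribution on $C$ classes, with entropy $H(\rho)$ and smallest probability $\rho_{\min}>0$. Class $c$ has input distribution $\mathcal D_c$, and $\mathcal A$ is a distribution of data augmentations. A feature extractor is any measurable $f:\mathcal X\to\mathbb R^h$ with $\|f\|\le1$. We write $n=K+1$ and $\beta=1/t$, where $K\ge1$.

**Definition 1 (Self-supervised Loss).** Draw $c\sim\rho$, $x\sim\mathcal D_c$ and independent $\mathbf a,\mathbf a^+\sim\mathcal A$. Let $z=f(\mathbf a(x))$ be the anchor and $z_0=z^+=f(\mathbf a^+(x))$ the positive. Let the negatives $z_1,\dots,z_K$ be independent copies of $z$. Then

$$
L_{\rm Info}(f)=\mathbb E\Big[-\ln\frac{e^{\beta z\cdot z^+}}{\sum_{k=0}^K e^{\beta z\cdot z_k}}\Big].
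$$

Put $\mu(x)=\mathbb E[z\mid x]$ and $\mu_j=\mathbb E[z\mid c=j]$. The gap term of Nozawa and Sato is

$$
d(f)=\beta\big(\mathbb E\|\mu_c\|^2-\mathbb E\|\mu(x)\|^2\big)\le0 .
$$

It vanishes when $z$ and $z^+$ are independent given the class.

**Definition 2 (Supervised Losses).** For weights $W=(W_j)$ and biases $b=(b_j)$, let

$$
L_{\rm sup}(W,b)=\mathbb E\Big[-\ln\frac{e^{W_c\cdot z+b_c}}{\sum_j e^{W_j\cdot z+b_j}}\Big].
$$

The losses of the best linear classifier, the mean classifier with a bias, and the mean classifier are

$$
L^{\rm lin}_{\rm sup}(f)=\inf_{W,b}L_{\rm sup}(W,b),\quad
L^{\mu,b}_{\rm sup}(f)=\min_bL_{\rm sup}(\beta\mu,b),\quad
L^{\mu}_{\rm sup}(f)=L_{\rm sup}(\beta\mu,\ln\rho).
$$

Thus $L^{\rm lin}_{\rm sup}\le L^{\mu,b}_{\rm sup}\le L^\mu_{\rm sup}$. For uniform $\rho$, the last is the usual mean classifier's loss at temperature $t$. Earlier work uses it as an upper bound on the linear evaluation loss $L^{\rm lin}_{\rm sup}$, and $L^{\mu,b}_{\rm sup}$ serves the same purpose.

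## 3 Existing Lower Bounds

In this section $\rho$ is uniform.

### 3.1 The Coupon Collector Bound

Let $\upsilon$ be the probability that $K+1$ sampled classes include every class. Let $\mathrm{Col}$ be the number of negatives in the anchor's class. The main theorem of Nozawa and Sato (2021) is

$$
L_{\rm Info}(f)\ge\tfrac12\Big\{\upsilon L^\mu_{\rm sup}(f)+(1-\upsilon)\bar L_{\rm sub}(f)+\mathbb E\ln(\mathrm{Col}+1)\Big\}+d(f).\tag{1}
$$

Here $\bar L_{\rm sub}$ is the mean classifier's expected loss on the sampled classes, given that some class is missing. By Jensen's inequality, the collision term $\mathbb E\ln(\mathrm{Col}+1)$ lies between $\ln\frac{K+1}C$ and $\ln\frac{K+C}C$.

### 3.2 Limitations of the Existing Bounds

The coefficient of the supervised loss in (1) is at most $1/2$, and it is close to zero until $K\approx C\ln C$. Since the collision term is also halved, the resulting upper bound on $L^\mu_{\rm sup}$ grows like $\ln K$.

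The later bounds have the form

$$
L_{\rm Info}\ge L^\mu_{\rm sup}+\ln(K/C)+d-\text{remainder}.
$$

- For conditionally independent positives, Bao et al. (2022) obtain the remainder $2\ln\cosh(1/t)$.
- In the same setting and at $t=1$, Zhang et al. (2025) state the remainder $e/\sqrt K$.
- Proposition 1 of Whiteley (2026) compares InfoNCE with its limit as $K\to\infty$. Combined with Jensen's inequality, it gives the remainder $(e^{2/t}-1)^2/(8K)$.

None of these remainders is zero at finite $K$.

## 4 Proposed Lower Bound

### 4.1 A Lower Bound without Remainder

**Theorem 1 (Exact Lower Bound of Self-supervised Loss).** *There is an absolute constant $A_1$ with the following property. If*

$$
K\ \ge\ \min\big\{A_1/\rho_{\min},\ 3e^{2/t}\big\},
$$

*then for all data distributions, augmentations and feature extractors,*

$$
L_{\rm Info}(f)\ \ge\ \underbrace{L^{\mu,b}_{\rm sup}(f)}_{\text{supervised loss}}+\underbrace{\ln(K+1)-H(\rho)}_{\text{collision}}+d(f).\tag{2}
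$$

The proof is in Appendices A.2 and A.3. Equality holds for constant $f$, so the additive constant is optimal for every $K$ and $\rho$.

For uniform $\rho$, the collision term is $\ln\frac{K+1}C$. Both halved terms of (1) therefore appear in (2) with coefficient one. Covering the classes is not needed: when $K=A_1C$ and $C$ is large, a constant fraction of the classes is absent from a typical batch.

The proof has three steps.

**Step 1. Reduce to two log-partition functions.** With $j\sim\rho$ independent of $z$, define

$$
F=\mathbb E\ln\frac1n\sum_{k=0}^Ke^{\beta z\cdot z_k},\qquad
V(\gamma)=\mathbb E_z\ln\mathbb E_je^{\beta z\cdot\mu_j+\gamma_j}-\mathbb E_j\gamma_j .
$$

Since $\mathbb E\,z\cdot z^+=\mathbb E\|\mu(x)\|^2$ and $\mathbb E\,z\cdot\mu_c=\mathbb E\|\mu_c\|^2$,

$$
L_{\rm Info}-L_{\rm sup}(\beta\mu,\ln\rho+\gamma)-\ln n+H(\rho)-d=F-V(\gamma).\tag{3}
$$

The function $V$ is unchanged by adding a constant to $\gamma$, and $V(\gamma)\ge\rho_{\min}(\max\gamma-\min\gamma)+\ln\rho_{\min}-\beta$. It therefore attains its minimum $V^*$, and (2) is equivalent to $F\ge V^*$.

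**Step 2. Keep the slack.** Passing from features to class means and optimizing the bias leaves a slack $J\ge0$. We retain it. For the temperature-free condition, we measure it only through reweightings of the negatives with density $O(1/\rho_{\min})$, since a batch of that size can realize them.

**Step 3. Offset the sampling error with the positive.** Sampling the negatives lowers $F$ by about half a variance divided by $n$. Because the inner product is positive semidefinite, the positive raises $F$ by about the whole variance divided by $n$. The errors in these two statements are absorbed by the remaining half and by $J$.

### 4.2 Fewer Negative Samples Do Not Suffice

**Theorem 2 (Optimality of the Threshold).** *There is an absolute constant $A_0>0$ with the following property. In each case below there is a problem with $C$ equally likely classes, unit-norm features and $d(f)=0$, such that*

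$$
L_{\rm Info}(f)\le L^{\rm lin}_{\rm sup}(f)+\ln\frac{K+1}C-\Delta .
$$

1. *If $K\le A_0\min\{C,e^{2/t}\}$, one can take $\Delta=1/(7K)$.*
2. *If $K\le A_0\min\{C,e^{1/t}\}$, one can take $\Delta=1/12$.*

The proof is in Appendix A.4. Let $K^*(C,t)$ be the least integer from which (2) holds for every balanced problem with $C$ classes. Theorems 1 and 2 give

$$
K^*(C,t)=\Theta\big(\min\{C,e^{2/t}\}\big),
$$

with absolute constants. The same is true if $L^{\mu,b}_{\rm sup}$ is replaced by $L^{\rm lin}_{\rm sup}$.

### 4.3 The Mean Classifier Needs a Bias or a Remainder

**Proposition 3 (Necessity of the Bias).** *For all $t<1/2$, $C\ge2$ and $K\ge1$, there is a balanced problem with unit-norm features and $d(f)=0$ such that $L_{\rm Info}(f)<L^\mu_{\rm sup}(f)+\ln\frac{K+1}C$.*

The next bound uses the same classifier as (1) and puts no condition on $K$.

**Proposition 4 (Lower Bound for Every $K$).** *For all $K$, $t$, $\rho$ and $f$,*

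$$
L_{\rm Info}(f)\ge L^\mu_{\rm sup}(f)+\ln(K+1)-H(\rho)+d(f)-\min\Big\{\ln\frac{K+e^{2/t}}{K+1},\ \frac{4e^{1/t}}{K+1}\Big\}.
$$

The proofs are in Appendices A.5 and A.6. For uniform $\rho$, the first remainder gives a bound at least as strong as that of Bao et al. for all $K$ and $t$, because

$$
K(K+e^{2\beta})=(Ke^\beta)(Ke^{-\beta}+e^\beta)\le(K+1)^2\cosh^2\beta .
$$

The second reduces the factor $e^{4/t}$ in Section 3.2 to $e^{1/t}$. By Theorem 2, this exponent is optimal. Indeed, if an additive error of $1/20$ is allowed in (2), our results show that the required number of negatives is $\Theta(\min\{C,e^{1/t}\})$.

### 4.4 Relation to Clustering and Mutual Information

The optimal bias is characterized by the condition that the average predicted class distribution equals $\rho$. For uniform $\rho$, this is the equipartition constraint of SeLa (Asano et al., 2020) and SwAV (Caron et al., 2020), with class means as prototypes. Theorem 1 and Proposition 3 show that this balancing is what makes an exact bound possible at low temperature.

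When $d(f)=0$, Theorem 1 gives $\ln(K+1)-L_{\rm Info}\le H(\rho)-L^{\rm lin}_{\rm sup}$. The left side is a classical lower bound on mutual information (van den Oord et al., 2018; Poole et al., 2019). Above the threshold, it also bounds from below the label information available to a linear classifier, in the sense of Xu et al. (2020).

## 5 Numerical Comparison

We ran no new experiments. The table inserts the estimates in Table 1 of Nozawa and Sato (2021) into the bounds above, rearranged as upper bounds on $L^{\rm lin}_{\rm sup}$. Their temperature is $t=0.5$, so Theorem 1 applies for $K\ge164$.

| Dataset | $K+1$ | Bound (1) | Via Whiteley (2026) | Theorem 1 | Chance level $\ln C$ |
|---|---|---|---|---|---|
| CIFAR-10 | 256 | 7.02 | 3.31 | **1.90** | 2.30 |
| CIFAR-10 | 512 | 7.72 | 2.60 | **1.89** | 2.30 |
| CIFAR-100 | 1024 | 10.21 | 4.32 | **3.96** | 4.61 |

Their measured mean classifier losses, with the coefficient $1/2$ removed, are 1.80, 1.80 and 3.88.

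## 6 Related Work

### 6.1 Negative Samples and Downstream Loss

Our setting and the gap term are due to Nozawa and Sato (2021), who build on Arora et al. (2019). Ash et al. (2022) developed a coupon collector analysis independently. The closest later bounds are those in Section 3.2, together with Wang et al. (2022) and the extension of Bao et al.'s bound to SimCLR by van Elst and Ghoshdastidar (2024).

Cui et al. (2025) bound the effect of augmentation while keeping the collision analysis. Wang et al. (2026) control a supervised loss that itself averages over $K$ sampled classes, whereas we control the full cross-entropy. Awasthi et al. (2022) study the effect of $K$ on minimizers, whereas (2) holds for every feature extractor.

### 6.2 Proof Techniques

The quantity $V^*$ is an entropic optimal transport value. Our use of the positive definite exponential kernel in Appendix A.2 is inspired by the positivity of Sinkhorn divergences (Feydy et al., 2019). Appendix A.6 uses the exchangeability argument of Poole et al. (2019) and adapts the comparison between spread and magnitude in Willerton (2015).

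## 7 Conclusion

We determined, up to an absolute constant, how many negative samples make InfoNCE contain the whole supervised loss with no remainder. For balanced classes the answer is $\min\{C,e^{2/t}\}$.

**Limitations.** The constants $A_0$ and $A_1$ are not optimized, and optimality is proved only for uniform $\rho$. The gap term $d(f)$ is the same as in (1). Our results compare two population losses of one feature extractor. They do not show that accuracy after training increases with $K$.

## References

- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- Y. Asano, C. Rupprecht, A. Vedaldi. Self-labelling via simultaneous clustering and representation learning. ICLR, 2020.
- J. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. AISTATS, 2022.
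- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. ICML, 2022.
- M. Caron et al. Unsupervised learning of visual features by contrasting cluster assignments. NeurIPS, 2020.
- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
- J. Cui, H. Wen, Y. Wang. An augmentation-aware theory for self-supervised contrastive learning. ICML, 2025.
- J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.
- K. Nozawa, I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. NeurIPS, 2021.
- B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. ICML, 2019.
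- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- A. van Elst, D. Ghoshdastidar. Tight PAC-Bayesian risk certificates for contrastive learning. arXiv:2412.03486, 2024.
- J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, X. Liu. Internal discrepancy for contrastive learning: Generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.
- Y. Wang, Q. Zhang, Y. Wang, J. Yang, Z. Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. ICLR, 2022.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
- S. Willerton. Spread: a measure of the size of metric spaces. Int. J. Comput. Geom. Appl., 2015.
- Y. Xu, S. Zhao, J. Song, R. Stewart, S. Ermon. A theory of usable information under computational constraints. ICLR, 2020.
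- Q. Zhang, Y. Wang, Y. Wang. An augmentation overlap theory of contrastive learning. JMLR 26, 2025.

## Appendix A: Proofs

Throughout, $(z',c')$ is an independent copy of $(z,c)$, $j\sim\rho$ is an independent class, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We write $Z(z)=\mathbb E_{z'}e^{\beta z\cdot z'}$. Notation introduced in A.2–A.6 is local to its subsection.

### A.1 Two Elementary Tools

For $a,b>0$, Taylor's theorem in $a$ gives

$$
D(a,b):=a\ln\frac ab-a+b\ \ge\ \frac{(a-b)^2}{2\max\{a,b\}}.\tag{4}
$$

**Lemma 5.** *Let $y>0$, and let $u_1,\dots,u_K\ge0$ be bounded and i.i.d. with mean $1$ and variance $\sigma^2$. Put $U=y+\sum_ku_k$ and $U'=U-u_K$. Then*

$$
0\le\mathbb E\frac{\mathbb EU}U-1\le K\sigma^2\,\mathbb E\,U'^{-2},\qquad
\ln\mathbb EU-\mathbb E\ln U\le\sigma^2\Big(\frac1{6K}+\frac K3\,\mathbb E\,U'^{-2}\Big).
$$

*Proof.* By symmetry, and because $1-u_K$ is centered and independent of $U'$,

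$$
\mathbb E\frac{\mathbb EU}U-1
=K\,\mathbb E\Big[(1-u_K)\Big(\frac1{U'+u_K}-\frac1{U'+1}\Big)\Big]
=K\,\mathbb E\frac{(1-u_K)^2}{(U'+u_K)(U'+1)} .
$$

This proves the first claim. For $r>0$, convexity of the reciprocal gives

$$
r-1-\ln r=(r-1)^2\int_0^1\frac{s\,ds}{1-s+sr}\le\frac{(r-1)^2}6+\frac{(r-1)^2}{3r}.
$$

Take $r=U/\mathbb EU$. Then $\mathbb E(r-1)^2\le\sigma^2/K$ and $\mathbb E[(r-1)^2/r]=\mathbb E[1/r]-1$, which proves the second claim. ∎

### A.2 Proof of Theorem 1 when $K\ge3e^{2/t}$

Put $N=e^{2\beta}>1$, so that $K\ge3N$ and $K\ge4$.

**Lemma 6.** *Let $w_1,\dots,w_K$ be i.i.d. with mean $1$ and values in an interval $[\lambda,N\lambda]$. For every $y$ in this interval,*

$$
n\,\mathbb E\ln\frac{y+\sum_kw_k}n\ \ge\ \frac34\big(y-\mathbb Ew_1^2\big)+\frac14\ln y .
$$

*Proof.* The interval contains $1$, so $1/N\le y\le N\le K/3$. Let $\kappa=(N-1)^2/(4N)$. A distribution on the interval with mean $m$ has variance at most $(N\lambda-m)(m-\lambda)\le\kappa m^2$.

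Apply this to exponential tilts of $w_1$. The function $m(s)=-\frac d{ds}\ln\mathbb Ee^{-sw_1}$ satisfies $m(0)=1$ and $m'\ge-\kappa m^2$. Hence $m(s)\ge1/(1+\kappa s)$ and $\mathbb Ee^{-sw_1}\le(1+\kappa s)^{-1/\kappa}$ for $s\ge0$.

With $U'=y+\sum_{k<K}w_k$ and $q=K-1+1/N$, it follows that

$$
\mathbb E\,U'^{-2}=\int_0^\infty s\,\mathbb Ee^{-sU'}ds
\le\int_0^\infty s(1+\kappa s)^{-q/\kappa}ds=\frac1{(q-\kappa)(q-2\kappa)} .
$$

Since $N\le K/3$,

$$
q-2\kappa\ge\tfrac56K,\qquad q-\kappa\ge\tfrac{11}{12}K-\tfrac12+\tfrac9{4K}\ge\tfrac{37}{50}n ,
$$

where the last step is the AM–GM inequality. Lemma 5 now gives

$$
n\,\mathbb E\ln\frac{y+\sum_kw_k}{y+K}\ge-\Big(\frac5{24}+\frac{20}{37}\Big)\operatorname{Var}w_1\ge-\frac34(\mathbb Ew_1^2-1).
$$

Finally, $n\ln\frac{y+K}n-\frac34(y-1)-\frac14\ln y$ vanishes at $y=1$ and has derivative $(y-1)\big(\frac1{4y}-\frac1{y+K}\big)$. It is therefore nonnegative on $(0,K/3]$. Adding the two inequalities proves the lemma. ∎

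**Step 1. Choose the bias.** Define

$$
w=w(z,z')=\frac{e^{\beta z\cdot z'}}{Z(z)},\quad w^\top=w(z',z),\quad w^+=w(z,z^+),\quad s=\sqrt{ww^\top}.
$$

All four are at most $N$. Let $\ell_j=\mathbb E[\ln Z(z)\mid c=j]$. The kernel $e^{\beta v\cdot v'}$ is positive definite, so it has a Hilbert space feature map $\Phi$. Put

$$
\varphi(z)=\frac{\Phi(z)}{\sqrt{Z(z)}},\quad \psi_j=e^{-\ell_j/2}\Phi(\mu_j),\quad g(c,c')=\langle\psi_c,\psi_{c'}\rangle,\quad r_j=\langle\mathbb E\varphi,\psi_j\rangle>0 .
$$

Then $s=\langle\varphi(z),\varphi(z')\rangle$ and $\ln g=\mathbb E[\ln s\mid c,c']$. In particular $g\le N$.

Let $J=-\mathbb E\ln r_j$ and $\gamma_j=-\ell_j/2-\ln r_j$. For every $j$ we have $\mathbb E_z[e^{\beta z\cdot\mu_j+\gamma_j}/\sqrt{Z(z)}]=1$. Jensen's inequality therefore gives

$$
V^*\le V(\gamma)\le\tfrac12\mathbb E\ln Z-\mathbb E\gamma_j=\mathbb E\ln Z-J.\tag{5}
$$

**Step 2. Bound the slack from below.** Put

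$$
\delta_1=1-\mathbb Es=\tfrac12\mathbb E\big(\sqrt w-\sqrt{w^\top}\big)^2,\qquad \delta_2=\mathbb Es-\mathbb Eg=\mathbb ED(g,s).
$$

Both are nonnegative. Since $\|\mathbb E\varphi\|^2=\mathbb Es$ and $\|\mathbb E\psi_j\|^2=\mathbb Eg$,

$$
J\ge1-\mathbb Er_j\ge1-\tfrac12(\mathbb Es+\mathbb Eg)=\delta_1+\tfrac12\delta_2\ge0.\tag{6}
$$

Cauchy–Schwarz also gives $r_j^2\le g(j,j)$. Hence

$$
\mathbb E\ln w^+=\beta\mathbb E\|\mu(x)\|^2-\mathbb E\ln Z\ge\mathbb E\ln g(j,j)\ge-2J.\tag{7}
$$

**Step 3. Compare the positive with the variance.** Let $\bar s(c,c')=\mathbb E[s\mid c,c']$. This is a positive semidefinite kernel on $L^2(\rho)$. Its eigenvalues are at most $1$, because for every function $\xi$,

$$
\mathbb E[\xi(c)\xi(c')s]\le\tfrac12\mathbb E[\xi(c)^2w+\xi(c')^2w^\top]=\mathbb E\xi(c)^2 .
$$

Its trace is thus at least its squared Hilbert–Schmidt norm. The views $z,z^+$ are i.i.d. given $x$, so the AM–GM and Jensen inequalities give

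$$
\mathbb Ew^+\ge\mathbb Es(z,z^+)=\mathbb E\big\|\mathbb E[\varphi(z)\mid x]\big\|^2\ge\mathbb E\bar s(c,c)\ge\mathbb E\bar s(c,c')^2 .
$$

Next, $\mathbb Ew^2-\mathbb Es^2=\frac12\mathbb E(w-w^\top)^2\le4N\delta_1$. By (4), $\mathbb Es^2-\mathbb E\bar s^2\le\mathbb E(s-g)^2\le2N\delta_2$. Combining these with (6) yields

$$
\mathbb Ew^+\ge\mathbb Ew^2-4NJ.\tag{8}
$$

**Step 4. Conclude.** Apply Lemma 6 conditionally on $(z,z^+)$, with $y=w^+$, $w_k=w(z,z_k)$ and $\lambda=e^{-\beta}/Z(z)$. By (7) and (8),

$$
n(F-\mathbb E\ln Z)\ge-(3N+\tfrac12)J\ge-nJ .
$$

With (5), this gives $F\ge V^*$. ∎

### A.3 Proof of Theorem 1 when $K\ge A_1/\rho_{\min}$

Put $N=1/\rho_{\min}$, $R=16N$ and $\varepsilon=R/n$. We show that $F\ge V^*$ when $\varepsilon$ is below an absolute constant. Every constant in $O(\cdot)$ is absolute.

**Step 1. Define the slack.** Let $\gamma$ minimize $V$, and put

$$
w(z,j)=\frac{e^{\beta z\cdot\mu_j+\gamma_j}}{\sum_i\rho(i)e^{\beta z\cdot\mu_i+\gamma_i}}\in(0,N].
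$$

We have $\mathbb E_jw(z,j)=1$ by definition, and $\mathbb E_zw(z,j)=1$ by stationarity of $\gamma$. Consequently $V^*=\mathbb E[w(z,j)(\beta z\cdot\mu_j-\ln w(z,j))]$. Write $v_j=\operatorname{Var}_zw(z,j)$ and $\bar v=\mathbb Ev_j$.

We use two reweightings of $z'$, namely $w_{\rm a}=w(z,c')$ and $w_{\rm b}=w(z',c)$. Both have mean $1$ given $(z,c)$. Averaging $z'$ or $z$ within its class shows that

$$
V^*=\mathbb E[w_i(\beta z\cdot z'-\ln w_i)],\qquad i\in\{\mathrm a,\mathrm b\}.\tag{9}
$$

For a real number $X$ and $0<a\le R$, define

$$
m=\min\{e^X,R\},\qquad \omega=R(X-\ln R)_+,\qquad B(a,X)=D(a,m)+(1-a/R)\,\omega\ge0 .
$$

Substitution gives

$$
a(X-\ln a)=m-a+\omega-B(a,X).\tag{10}
$$

The function $B(\cdot,X)$ is convex and vanishes at $m$. Together with (4), this shows that for $a\le N$,

$$
(m-a)^2\le2R\,B(a,X),\qquad \omega\le2B(a,X),\qquad B\big(\tfrac{a+m}2,X\big)\le\tfrac12B(a,X).\tag{11}
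$$

From now on $X=X(z,z')=\beta z\cdot z'-\lambda(z)$, where $\lambda(z)$ is the unique number for which $\mathbb E_{z'}m=1$. By (9) and (10),

$$
J:=\mathbb E\lambda+\mathbb E\omega-V^*=\mathbb EB(w_{\rm a},X)=\mathbb EB(w_{\rm b},X)\ge0.\tag{12}
$$

In particular, $\|m-w_i\|_2^2\le2RJ$ for both $i$, and $\mathbb E\omega\le2J$.

**Step 2. Choose a weight for the positive.** For each class $j$, let $M_j>0$ solve

$$
\mathbb E_z\min\{w(z,j)^2/M_j,\ R\}=1 .
$$

A solution exists because the left side decreases continuously from $R$ to $0$. Put $\tilde w(z,j)=\min\{w(z,j),\sqrt{RM_j}\}$, so that $M_j=\mathbb E_z\tilde w^2\le N$. The event $\tilde w<w$ has probability at most $1/R$. Hence $\mathbb E_z\tilde w\ge1-N/R=15/16$.

We claim that

$$
\eta:=\mathbb E(w^2-\tilde w^2)\le40RJ.\tag{13}
$$

Fix $j$. Let $G=G(c,j)=\mathbb E[w(z,j)\mid c]$ and $\zeta_j=\|w-G\|_2$, with norms taken over $(z,c)$. Each class has probability at least $1/N$, so $G^2\le N\|G\|_2^2$.

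- If $\zeta_j\ge\|G\|_2/2$, then $\mathbb E_zw^2=\|G\|_2^2+\zeta_j^2\le5\zeta_j^2$.
- Otherwise, let $M'=\|G\|_2^2/4$, so that $\sqrt{RM'}\ge2G$. Truncating $w$ at this level does not increase its distance from $G$. Thus $\|\min\{w,\sqrt{RM'}\}\|_2\ge\|G\|_2-\zeta_j>\sqrt{M'}$, which forces $M_j>M'$. It follows that $w^2-\tilde w^2\le(w^2-4G^2)_+\le\frac43(w-G)^2$.

In both cases $\mathbb E_z(w^2-\tilde w^2)\le5\zeta_j^2$. Now $G(c,c')=\mathbb E[w_{\rm a}\mid c,z',c']$, and $w_{\rm b}$ is a function of $(c,z')$. Therefore $\mathbb E\zeta_j^2\le\|w_{\rm a}-w_{\rm b}\|_2^2\le8RJ$, which proves (13). We also record

$$
\mathbb E(M_j-1)=\bar v-\eta,\qquad \mathbb E|M_j-1|\le\bar v+\eta.\tag{14}
$$

**Step 3. Bound the positive's logit.** Let $X_0=X(z,z^+)$. We claim that

$$
\mathbb E[M_c(X_0-\ln M_c)]\ge-O\big(\sqrt{RJ\bar v}+RJ\big).\tag{15}
$$

Fix $j$. The function $\nu(z)=\tilde w(z,j)^2/M_j$ has mean $1$ and is at most $R$. With $\bar\nu=\mathbb E[\nu(z)z]$,

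$$
\mathbb E[z\cdot z^+\mid c=j]\ge\|\mu_j\|^2\ge2\mu_j\cdot\bar\nu-\|\bar\nu\|^2 .
$$

The terms in $\lambda$ cancel when we rewrite this as

$$
\mathbb E[X_0\mid c=j]\ge\mathbb E[\nu(z)X\mid c'=j]+\mathbb E[\nu(z')X\mid c=j]-\mathbb E[\nu(z)\nu(z')X].
$$

Identity (10) with $a=\nu(z')$ bounds the last expectation:

$$
\mathbb E[\nu(z)\nu(z')X]\le\mathbb E[\nu\ln\nu]+\mathbb E[\nu(z)\omega]
\le2\mathbb E[\nu(z)\ln w(z,j)]-\ln M_j+\mathbb E[\nu(z)\omega].
$$

Multiply by $M_j$ and average over $j$. Define $\tilde w_{\rm a},\tilde w_{\rm b}$ in the same way as $w_{\rm a},w_{\rm b}$. Since $\mathbb E_j\tilde w(z,j)^2\le N$, we obtain

$$
\mathbb E[M_c(X_0-\ln M_c)]\ge\sum_{i\in\{\mathrm a,\mathrm b\}}\mathbb E[\tilde w_i^2(X-\ln w_i)]-2NJ .
$$

Put $p_i=\tilde w_i^2/w_i\le w_i\le N$. Since $(w_i-p_i)^2\le w_i^2-\tilde w_i^2$, we have $\|p_i-1\|_2\le\sqrt{\bar v}+\sqrt\eta$. Using (10) and $\mathbb E(m-w_i)=0$,

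$$
\mathbb E[\tilde w_i^2(X-\ln w_i)]\ge\mathbb E[(p_i-1)(m-w_i)]-NJ\ge-(\sqrt{\bar v}+\sqrt\eta)\sqrt{2RJ}-NJ .
$$

With (13), this proves (15).

**Step 4. Reweight a finite batch.** In this step and the next, we condition on $(z,c,z^+)$ and write $M=M_c$, $v=v_c$. Put $w_0=M$ and $w_k=w(z_k,c)$ for $k\ge1$. For $0\le k\le K$, let $X_k=X(z,z_k)$, with associated $m_k$ and $\omega_k$, and define

$$
B_k=B(w_k,X_k),\qquad u_k=\tfrac12(w_k+m_k)\le R,\qquad \phi_k=u_k(X_k-\ln u_k).
$$

Let $U=\sum_{k=0}^Ku_k$, $U'=U-u_K$, $\bar B=\mathbb EB_K$ and $\sigma^2=\operatorname{Var}u_K$. Note that $\mathbb Eu_K=1$ and $\sigma^2\le R$. Concavity of the logarithm gives

$$
\ln\frac1n\sum_{k=0}^Ke^{X_k}\ge\ln\frac Un+\frac{\phi_0}U+\sum_{k=1}^K\frac{\phi_k}U.\tag{16}
$$

By (10) and (11), we can write

$$
\phi_k=\tfrac12(m_k-w_k)+\xi_k,\qquad |\xi_k|\le2B_k,\qquad \xi_k\ge\omega_k-\tfrac12B_k.\tag{17}
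$$

We need negative moments of $Y=U'/n$. Write $\tilde w_k=\tilde w(z_k,c)$, so that $2U'\ge M+\sum_{k=1}^{K-1}\tilde w_k$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Step 2 give $\mathbb Ee^{-\tilde w_k/(2M)}\le e^{-11/(32M)}$. By Markov's inequality, for $n\ge6$,

$$
\mathbb P\Big(\sum_{k=1}^{K-1}\tilde w_k\le\frac{K-1}2\Big)\le e^{-3(K-1)/(32M)}\le e^{-n/(16M)} .
$$

Hence $\mathbb EY^{-4}\le6^4+(2n/M)^4e^{-n/(16M)}=O(1)$. Also $\mathbb E(Y-1)^2=O(\varepsilon)$. Cauchy–Schwarz now yields

$$
\mathbb EY^{-1}=1+O(\sqrt\varepsilon),\qquad \mathbb EY^{-2}=1+O(\sqrt\varepsilon).\tag{18}
$$

**Step 5. Estimate the terms of (16).** We have $\mathbb EU=n+u_0-1$. Lemma 5 and (18) give

$$
n\,\mathbb E\ln\frac Un\ge u_0-1-\frac{(u_0-1)^2}n-\big(\tfrac12+O(\sqrt\varepsilon)\big)\sigma^2,\qquad
\mathbb E\frac nU=1+O\Big(\frac{|u_0-1|+\sigma^2}n\Big).
$$

Each of $|m_0-M|$, $|u_0-1|$ and $\sigma^2$ is at most $R$. By (11), $(m_0-M)^2\le2RB_0$ and $(u_0-1)^2\le2R|M-1|+RB_0$. Since $|\phi_0|\le\frac12|m_0-M|+2B_0$, it follows that

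$$
\frac{(u_0-1)^2}n+\Big|\phi_0\Big(\mathbb E\frac nU-1\Big)\Big|=O(\varepsilon)\big(B_0+|M-1|+\sigma^2\big).
$$

On the other hand, (17) and (10) give

$$
u_0-1+\phi_0\ge m_0-1+\omega_0-\tfrac12B_0=M-1+M(X_0-\ln M)+\tfrac12B_0 .
$$

For small $\varepsilon$, the term $\frac12B_0$ absorbs the error $O(\varepsilon)B_0$. Thus

$$
n\,\mathbb E\Big[\ln\frac Un+\frac{\phi_0}U\Big]\ge M-1+M(X_0-\ln M)-\frac{\sigma^2}2-O(\sqrt\varepsilon)\big(|M-1|+\sigma^2\big).\tag{19}
$$

For the negatives, let $\Gamma(y)=K\,\mathbb E(U'+y)^{-1}$. By (18), $|\Gamma'|=O(1/n)$ and $\Gamma=1+O(\sqrt\varepsilon)$ on $[0,R]$. Symmetry, (17) and $\mathbb E(m_K-w_K)=0$ give

$$
\begin{aligned}
\mathbb E\sum_{k=1}^K\frac{\phi_k}U
&=\tfrac12\mathbb E\big[(m_K-w_K)(\Gamma(u_K)-\Gamma(1))\big]+\mathbb E[\xi_K\Gamma(u_K)]\\
&\ge\mathbb E\omega_K-\tfrac12\bar B-O(\sqrt\varepsilon)\bar B-O\big(\sigma\sqrt{R\bar B}/n\big).
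\end{aligned}\tag{20}
$$

Here $\sigma\sqrt{R\bar B}/n\le\sqrt\varepsilon(\bar B+\sigma^2/n)$. By (11), $\sigma\le\sqrt v+\sqrt{R\bar B}$, so $\sigma^2/n\le v/n+O(\sqrt\varepsilon)(\bar B+v/n)$. Inserting (19) and (20) into (16) gives

$$
\mathbb E\ln\frac1n\sum_{k=0}^Ke^{X_k}\ge\mathbb E\omega_K-\frac{\bar B}2+\frac{M-1+M(X_0-\ln M)-v/2}n-O(\sqrt\varepsilon)\Big(\bar B+\frac{v+|M-1|}n\Big).
$$

**Step 6. Conclude.** Average the last inequality over $(z,c,z^+)$. The left side becomes $F-\mathbb E\lambda$, and $\bar B$ averages to $J$. Using (12)–(15) and $\sqrt{RJ\bar v}/n\le\sqrt\varepsilon(J+\bar v/n)$, we obtain

$$
F-V^*\ge\Big(\frac12-O(\sqrt\varepsilon)\Big)\Big(J+\frac{\bar v}n\Big).
$$

Since $\varepsilon\le16/A_1$, the right side is nonnegative for a sufficiently large absolute constant $A_1$. ∎

### A.4 Proof of Theorem 2

For an integer $T\ge3$, put $\alpha=T^{1/8}$, $\sigma=T^{1/4}$, $\theta=\alpha/\sigma$ and $\tau=\alpha^2+\sigma^2$. Fix $T$ so large that

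$$
\ln\frac T{T-1}+\theta\ln T\le\frac1{18},\qquad 4e^{-\alpha^2}+\frac{16}T\ln(1+e^{\sigma^2})\le\frac1{18}.\tag{21}
$$

Let $A_0=\min\{1/(100T),\ e^{-2\tau}/18\}$. In both cases $1\le K\le A_0e^{2\beta}$, so $t\tau\le1$.

**Construction.** Let $p_0=\min\{1,4/n\}\ge1/K$, $g=\lfloor p_0C/T\rfloor\ge100$ and $p=gT/C\in[0.99p_0,p_0]$. Take $Q=1$ in case 1 and $Q=\lfloor1/p\rfloor$ in case 2, and put $P=Qp$.

Form $Q$ blocks, each consisting of $T$ groups of $g$ classes. Call the remaining $(1-P)C$ classes the background. Each class has a single input, so $d(f)=0$.

Take orthonormal vectors $e_q$ and $e_{q,i}$ for $q\le Q$ and $i\le T$. Background classes have feature $-e_1$. A class in group $i$ of block $q$ has feature

$$
z=\sqrt{1-t\tau}\;e_q+\sqrt t\,(\alpha e_{q,i}+\sigma e_{q,I}),
$$

where the augmentation chooses $I$ uniformly among the $T-1$ indices other than $i$. All features have unit norm.

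**The self-supervised loss.** A background anchor has loss at most $\ln n$, since its positive has the largest possible logit. For an anchor in a block, the positive logit is at least $\beta-\tau+\alpha^2$.

A negative belongs to the same block with probability $p$. Its logit is then $\beta-\tau$ unless its two indices meet those of the anchor. That event has conditional probability at most $4/T$, and the logit is always at most $\beta$. Every other negative has logit at most $-\beta+\tau$ in case 1, and at most $0$ in case 2.

Use $\ln(1+\sum_ky_k)\le\sum_k\ln(1+y_k)$ for $y_k\ge0$, together with $Kp\le4$. The expected loss of an anchor in a block is at most

$$
Kp\Big(e^{-\alpha^2}+\frac4T\ln(1+e^{\sigma^2})\Big)+A_0e^{2\tau}\le\frac19 .
$$

Therefore

$$
\ln n-L_{\rm Info}\ge P\big(\ln n-\tfrac19\big).\tag{22}
$$

**The supervised loss.** Fix any linear classifier. Restricting the softmax to the anchor's own block, or to the background, can only reduce the loss. Background features are identical, so their average loss is at least $\ln((1-P)C)$ if $P<1$.

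Within a block, the restricted loss is convex in the weights and biases. It is invariant under permuting classes within groups, and under permuting groups together with the vectors $e_{q,i}$. Averaging the parameters over these permutations does not increase the loss.

After averaging, the logit of a class in group $i$ is $s\,z\cdot e_{q,i}/(\sigma\sqrt t)$ for some $s\in\mathbb R$, plus a term common to the block. The loss is then

$$
\ln g+\ln(e^{\theta s}+e^s+T-2)-\theta s .
$$

For $s\le0$ this is at least $\ln g+\ln(T-1)$. For $s\ge0$, the sum inside the logarithm is at least $e^s+T-1\ge e^{\theta s}(T-1)^{1-\theta}$. In either case, (21) shows that the loss is at least $\ln(pC)-1/18$. Hence

$$
\ln C-L^{\rm lin}_{\rm sup}\le P\Big(\ln\frac1p+\frac1{18}\Big)+(1-P)\ln\frac1{1-P},\tag{23}
$$

where the last term is zero if $P=1$.

**Comparison.** The inequality $\ln(1/y)\le(1-y)/\sqrt y$ on $(0,1]$ bounds the last term of (23) by $P\sqrt{1-p}$. Subtracting (23) from (22),

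$$
L^{\rm lin}_{\rm sup}+\ln\frac nC-L_{\rm Info}\ge P\Big(\ln(np)-\sqrt{1-p}-\frac16\Big).
$$

If $n\ge4$, then $np\ge3.96$. If $n\le3$, then $p\ge0.99$ and $np\ge1.98$. In both situations $\ln(np)-\sqrt{1-p}>1/3$, so the right side is at least $P/6$. Finally, $P\ge0.99/K$ in case 1 and $P\ge1/2$ in case 2. ∎

### A.5 Proof of Proposition 3

Give each class a single input. First use scalar features that do not depend on the augmentation: $z=1$ for one class and $z=\theta\in(0,1)$ for the others. Let $q$ be the fraction of $z,z_1,\dots,z_K$ that equal $1$. By exchangeability, $F=\mathbb E\Psi(q)$ and $V(0)=\Psi(\mathbb Eq)$, where

$$
\Psi(q)=q\ln\big(qe^\beta+(1-q)e^{\beta\theta}\big)+(1-q)\ln\big(qe^{\beta\theta}+(1-q)e^{\beta\theta^2}\big).
$$

Put $a=e^{\beta(1-\theta)}-1$ and $b=e^{\beta\theta(1-\theta)}-1$, so that $a>b>0$. On $[0,1]$,

$$
\Psi''(q)=\frac{2(a-b)}{(1+aq)(1+bq)}-\frac{qa^2}{(1+aq)^2}-\frac{(1-q)b^2}{(1+bq)^2}\le\frac{2(a-b)-b^2}{(1+bq)^2}.
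$$

As $\theta\to1$, the last numerator is $(2\beta-\beta^2+o(1))(1-\theta)^2$. Since $\beta>2$, we can fix $\theta$ so that $\Psi$ is strictly concave. As $q$ is not constant, $F<V(0)$.

To obtain unit-norm features, add $\sqrt{1-\theta^2}\,e_I$ to the feature $\theta$, where the augmentation chooses $e_I$ uniformly among $h-1$ new orthonormal vectors. As $h\to\infty$, both $F$ and $V(0)$ converge to their scalar values. The strict inequality therefore holds for large $h$, and (3) proves the claim. ∎

### A.6 Proof of Proposition 4

Let $Y_k=e^{\beta z\cdot z_k}$ and $S=\sum_{k=1}^KY_k$. Fix $z$, let $Y'$ be a further independent copy of $Y_1$, and put $r=(Y'+S)/(nZ(z))$. Since $\mathbb Er=1$, Jensen's inequality and exchangeability give

$$
0\le\mathbb E[r\ln r]=\mathbb E\Big[\frac{Y'}{Z(z)}\ln r\Big]\le\mathbb E\ln\frac{e^\beta+S}{nZ(z)} .
$$

Jensen's inequality also gives $V(0)\le\mathbb E\ln Z$. Thus

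$$
V(0)-F\le\mathbb E\ln\frac{e^\beta+S}{Y_0+S}.\tag{24}
$$

Every $Y_k$ is at least $e^{-\beta}$, so the ratio is at most $(K+e^{2\beta})/n$. By (3), this proves the first bound.

For the second, put $y=(1+\beta)/S\le e^{2\beta}$. Then

$$
\ln(1+y)\le\frac y{1+y}\big(1+\ln(1+y)\big)\le\frac{2(1+\beta)^2}{1+\beta+S}.
$$

Since $2(1+\beta)^2\le3e^\beta$,

$$
\ln\frac{e^\beta+S}{Y_0+S}\le\ln\frac{e^\beta+S}{1+\beta+S}+\ln(1+y)\le\frac{4e^\beta}{1+\beta+S}.\tag{25}
$$

Relabel $z,z_1,\dots,z_K$ as $v_1,\dots,v_n$. Define $G_{ii}=1+\beta$ and $G_{il}=e^{\beta v_i\cdot v_l}$ for $i\ne l$, and put $g_i=1/\sum_lG_{il}$. Every entry satisfies $G_{il}\ge1+\beta v_i\cdot v_l$. Therefore

$$
\Big(\sum_ig_i\Big)^2\le\sum_{i,l}g_ig_lG_{il}\le\sum_{i,l}g_i^2G_{il}=\sum_ig_i .
$$

So $\sum_ig_i\le1$, and exchangeability gives $\mathbb E(1+\beta+S)^{-1}\le1/n$. Combining this with (24), (25) and (3) proves the second bound. ∎
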